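# The Optimal Rate of Batch Gradient Training with Gradient-Bounded Momentum on Quadratic Errors, with a Local Result for Pi-Sigma Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many convergence proofs for network training keep the momentum term below a multiple $\theta$ of the gradient step. We determine how much speed such a term can provide. The setting is batch training with a constant learning rate and nonnegative momentum coefficients, on quadratic errors of condition number $\kappa$, from starts with a nonzero component along the direction of largest curvature. For $\kappa\ge300$ the optimal worst-case convergence factor is exactly
$$\frac{K-1}{K+1},\qquad K=\max\{(1-2\theta)\kappa,\ \sqrt\kappa\}.$$
The lower bound covers every rule for choosing the coefficients. The upper bound is attained by truncating the usual adaptive coefficient at a constant. It requires the largest curvature to be known, but it holds in every dimension and needs no spectral gap. We also prove a local version, with periodic resets of the momentum, at nondegenerate minima of pi-sigma networks with smoothing $L_{1/2}$ regularization.

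**Keywords:** pi-sigma network, adaptive momentum, smoothing $L_{1/2}$ regularization, convergence rate, lower bound.

## 1. Introduction

The pi-sigma network of Shin and Ghosh [1] produces high-order terms by multiplying linear units. An $L_{1/2}$ penalty [2], smoothed near the origin [3], is often added to its error to suppress redundant weights. The smoothed penalty has very large curvature near zero, so training can be badly conditioned. The standard remedy for bad conditioning is momentum [4].

A large momentum term can turn the update uphill. Chan and Fallside [5] therefore scaled it by the length of the current gradient. Zhang, Wu and Zheng [6] based a convergence proof on this scaling, and related coefficients appear in [7, 8]. Mohamed, Mohammed, Elzain, Makin and Noh [9], whose work is our starting point, study monotonicity, boundedness and convergence for pi-sigma networks with a smoothed $L_{1/2}$ penalty. Their estimate (79) bounds the momentum term by $\eta_m$ times the length of the gradient step.

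These analyses treat momentum as a perturbation to be controlled. They do not say whether a momentum term restricted in this way can still make training fast.

For unrestricted momentum on quadratics the answer is classical. Polyak's method [4] replaces the condition number $\kappa$ by $\sqrt\kappa$, and this is optimal [10]; see also [11, 12]. Along the flattest direction, however, its momentum term grows to about $\sqrt\kappa/2$ gradient steps. Wang and Ye [13] give an accelerated bound for a Fletcher–Reeves coefficient with a fixed learning rate, but it contains the condition number of the computed gradient basis, which is not bounded in advance. The effect of momentum on the largest stable learning rate is studied in [14, 15]. None of these results gives the optimal rate under the restriction.

We find this rate for batch training of quadratics with a constant learning rate. Suppose the momentum coefficients are nonnegative, the momentum term is at most $\theta$ times the gradient step, and the initial error has a component along the stiffest direction. For $\kappa\ge300$, the best effective condition number is then
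$$\max\{(1-2\theta)\kappa,\ \sqrt\kappa\}.$$
Thus a fixed $\theta<1/2$ gains only a constant factor, whatever rule is used. At $\theta=1/2$ the full optimal rate is available, provided the largest curvature is known. This holds although every update lies within $30^\circ$ of the negative gradient and has between $1/2$ and $3/2$ times the length of the gradient step.

Section 2 describes the network and the algorithms. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Pi-Sigma Networks and Gradient-Bounded Momentum

For samples $(\xi^j,O^j)$, $1\le j\le J$, and weights $w=(w_1,\dots,w_Q)$, the regularized error of a pi-sigma network is
$$E(w)=\frac12\sum_{j=1}^J\Big(O^j-\sigma\Big(\prod_{k=1}^Q w_k\cdot\xi^j\Big)\Big)^2+\lambda\sum_{k,i}\psi(w_{ki})^{1/2}.\tag{1}$$
We take $\sigma\in C^3$ and the smoothing function of [3]:
$$\psi(t)=|t|\quad(|t|\ge\Delta),\qquad \psi(t)=-\frac{t^4}{8\Delta^3}+\frac{3t^2}{4\Delta}+\frac{3\Delta}8\quad(|t|<\Delta).$$
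Then $E$ has a locally Lipschitz Hessian. The penalty has curvature $\lambda\sqrt{3/2}\,\Delta^{-3/2}$ at zero.

For any differentiable error $E$, batch training with momentum is
$$w^{n+1}=w^n-\eta\nabla E(w^n)+\beta_nv_n,\qquad v_n=w^n-w^{n-1},\tag{2}$$
with $v_0=0$ and $\beta_0=0$. We keep $\eta>0$ constant to isolate the effect of momentum, since varying learning rates can accelerate by themselves [16]. All norms are Euclidean.

For $\theta>0$, a run of (2) is **$\theta$-admissible** if
$$\beta_n\ge0,\qquad \|\beta_nv_n\|\le\theta\eta\|\nabla E(w^n)\|\qquad\text{for all }n.\tag{3}$$
The coefficients may otherwise be chosen in any way, even with complete knowledge of $E$. The usual adaptive coefficient is the largest admissible one:
$$\hat\beta_n=\frac{\theta\eta\|\nabla E(w^n)\|}{\|v_n\|}\qquad(\hat\beta_n=0\text{ if }v_n=0).\tag{4}$$

Given $0<\mu<L$, put $\kappa=L/\mu$ and
$$K=\max\{(1-2\theta)\kappa,\sqrt\kappa\},\qquad \nu=\frac\kappa K,\qquad \rho=\frac{K-1}{K+1},\qquad s=\frac{\nu-1}{\nu+1}.\tag{5}$$
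Since $1<\nu\le K$ and $1/\nu\ge1-2\theta$, we have
$$0<s\le\rho<1,\qquad \frac{s}{1+s}\le\theta.\tag{6}$$
The **truncated rule** is the $\theta$-admissible choice
$$\eta=\frac{(1+\rho)(1+s)}L,\qquad \beta_n=\min\{s\rho,\hat\beta_n\}.\tag{7}$$

## 3. Main Results

Let $w^*$ be a stationary point of $E$, and put $H=\nabla^2E(w^*)$ and $x_n=w^n-w^*$. Write $x^+$ for the orthogonal projection of $x$ onto $\ker(H-LI)$, and put $\delta(x)=\|x^+\|/\|x\|$. We use the following assumptions.

**(A1)** The spectrum of $H$ lies in $[\mu,L]$ and contains $L$.

**(A2)** $E$ is quadratic.

**(A3)** $x_0^+\ne0$. We write $\delta=\delta(x_0)$.

**Theorem 1 (upper bound).** *Under (A1)–(A3), for every $\theta>0$, the truncated rule satisfies*
$$\|x_n\|\le2(n+1)^2\left(\frac{(n+1)^2}{\delta}\right)^{2\log_K(n+1)}\rho^n\|x_0\|\qquad(n\ge1).\tag{8}$$
*If moreover $\theta\ge1/2$ and $\delta^2\ge1/(2\sqrt\kappa)$, then $\|x_n\|\le(2n+1)\rho^n\|x_0\|$.*

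The factor in front of $\rho^n$ is subexponential. It depends neither on the dimension nor on the other eigenvalues. If $\delta$ and the required relative accuracy are at least fixed negative powers of $\kappa$, then (8) shows that $O(K\log\kappa)$ iterations suffice as $\kappa\to\infty$.

**Theorem 2 (lower bound).** *Let $\kappa\ge300$, $\theta>0$, $\eta>0$ and $n\ge1$. There are an error and a start satisfying (A1)–(A3), with $\delta\ge1/\sqrt2$, for which every $\theta$-admissible run satisfies*
$$\|x_n\|\ge\frac{\rho^n}{\sqrt{2n}}\|x_0\|.\tag{9}$$
*If $K>\sqrt\kappa$, one two-dimensional example serves for all $n$.*

Fix $0<\delta_0\le1/\sqrt2$ and $\kappa\ge300$. For a given learning rate and momentum rule, take the worst ratio $\|x_n\|/\|x_0\|$ over all problems satisfying (A1)–(A3) with $\delta\ge\delta_0$. By Theorems 1 and 2, the smallest possible upper limit of the $n$-th root of this ratio is exactly $\rho$.

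The untruncated coefficient (4) comes arbitrarily close to this factor after a warm-up, though here we obtain no bound uniform over problems.

**Theorem 3 (the untruncated rule).** *Assume (A1)–(A3) and $0<\theta\le(1-\kappa^{-1/2})/2$. Let $\rho<\rho'<1$ and $\eta=(1+\rho')(1+s)/L$. Take $\beta_n=0$ for $n<N$ and $\beta_n=\hat\beta_n$ for $n\ge N$. If $N$ is large enough, depending on the problem and the parameters, then $\|x_n\|^{1/n}\to\rho'$.*

**Theorem 4 (pi-sigma networks).** *Let $E$ be the error (1), or any error with Lipschitz Hessian near $w^*$, and assume (A1). Let $\theta>0$, $\rho<\rho'<1$ and $0<\delta_0\le1$. There are $N$, $C$ and $\varepsilon>0$ such that the truncated rule, with $\beta_n$ reset to zero whenever $N$ divides $n$, satisfies*
$$\|w^n-w^*\|\le C(\rho')^n\|w^0-w^*\|$$
*for every start with $0<\|x_0\|\le\varepsilon$ and $\delta(x_0)\ge\delta_0$.*

**Remark 1.** Assumption (A3) holds for almost every start, and some such assumption is necessary. Let $\theta<1$. Convergence from an $L$-eigenvector forces $\eta<2/((1-\theta)L)$. From a $\mu$-eigenvector, each step then removes at most a fraction $(1+\theta)\eta\mu=O(1/\kappa)$ of the distance to $w^*$.

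**Remark 2.** If $L$ is only an upper bound for the spectrum, one can append an auxiliary weight $z$ with error $Lz^2/2$ and a nonzero initial value. Then (A1) and (A3) hold for the enlarged problem, and (3) refers to the enlarged vectors.

**Remark 3.** The restriction in [9] corresponds to $\theta=\eta$. In the setting of Theorem 2, it cannot lower the effective condition number below $(1-2\eta)\kappa$.

## 4. Proofs

The truncation in (7) may act at any time, and it slows the flat directions. We show that it then enlarges the stiff component even more. A large stiff component lengthens the gradient and so relaxes the restriction (3).

The quadratic forms below are of the Sonin–Turán type familiar from orthogonal polynomials [17]. The convexity step is the one behind Hadamard's three-circles theorem.

Throughout, $A=\eta H$ and $m_n=\beta_nv_n$. Under (A2),
$$x_{n+1}=x_n-Ax_n+m_n.\tag{10}$$
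For the learning rate in (7), we have $\eta L=(1+\rho)(1+s)$ and $\eta\mu=(1-\rho)(1-s)$. Hence
$$A=(1+s\rho)I+(\rho+s)T,\tag{11}$$
where $T$ is symmetric with spectrum in $[-1,1]$, and $x^+$ is the projection onto $\ker(T-I)$. Let $x^-$ be the projection onto the eigenspaces of $T$ with eigenvalues below $-\rho$.

**Lemma 1.** *Let $0\le q_n\le1$ and $|\tau|\le1$. For $n\ge j$, let $R_{n,j}(\tau)$ and $G_{n,j}(\tau)$ be the solutions of*
$$y_{n+1}=(1+q_n)\tau y_n-q_ny_{n-1}\qquad(n\ge j+1)\tag{12}$$
*with $(y_j,y_{j+1})=(1,\tau)$ and $(0,1)$, respectively. Then*
$$|R_{n,j}(\tau)|\le R_{n,j}(1)=1,\qquad |G_{n,j}(\tau)|\le G_{n,j}(1)\le n-j.$$

**Proof.** Put $\Omega_n=y_n^2-2\tau y_ny_{n-1}+y_{n-1}^2$. Then
$$\Omega_n=(\tau y_n-y_{n-1})^2+(1-\tau^2)y_n^2,\qquad \Omega_{n+1}=(y_{n+1}-\tau y_n)^2+(1-\tau^2)y_n^2.$$
By (12), $y_{n+1}-\tau y_n=q_n(\tau y_n-y_{n-1})$, so $\Omega_n$ is nonincreasing.

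For $R$ we have $\Omega_{j+1}=1-\tau^2$. This gives $|R_{n,j}|\le1$ for $|\tau|<1$, and by continuity for $|\tau|=1$. Clearly $R_{n,j}(1)=1$.

For $n\ge j+1$,
$$G_{n,j}=R_{n,j+1}+q_{j+1}\tau\,G_{n,j+1},$$
because both sides agree at $n=j+1,j+2$ and satisfy the same recurrence afterwards. Downward induction on $j$, starting from $G_{n,n}=0$, gives the bounds on $G$. ∎

**Lemma 2.** *Assume (A1)–(A3), take $\eta$ as in (7), and consider a run with $0\le\beta_n\le s\rho$. There are polynomials $Y_n$ with nonnegative coefficients and $Y_n(0)=1$ such that*
$$Y_n(u)\le2\qquad\text{for }0\le u\le(n+1)^{-2},\tag{13}$$
$$\|x_n^+\|=\rho^nY_n(1+\rho)\|x_0^+\|,\qquad \|x_n^-\|\le\rho^nY_n(1-\rho)\|x_0\|.\tag{14}$$
*Moreover, $\delta(x_n)\ge\delta(x_0)$.*

**Proof.** Regard the coefficients of the run as fixed numbers. Put $q_n=\beta_n/\rho^2$ and $d_n=s/\rho-q_n$. Both lie in $[0,1]$, and $q_0=0$.

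By (10) and (11), $x_n=(-\rho)^ny_n(T)x_0$, where $y_0=1$ and
$$y_{n+1}(\tau)=(1+q_n)\tau y_n(\tau)-q_ny_{n-1}(\tau)+d_n(\rho+\tau)y_n(\tau).$$
Variation of constants gives
$$y_n(\tau)=R_{n,0}(\tau)+(\rho+\tau)\sum_{j<n}d_jG_{n,j}(\tau)y_j(\tau).$$
Define
$$Y_n(u)=1+u\sum_{j<n}d_jG_{n,j}(1)Y_j(u).$$
These polynomials have nonnegative coefficients. Lemma 1 and induction give
$$|y_n(\tau)|\le Y_n(|\rho+\tau|)\le Y_n(1+\rho)=y_n(1)\qquad(|\tau|\le1).$$
Since $|\rho+\tau|\le1-\rho$ for $-1\le\tau<-\rho$, this proves (14) and the last assertion.

Finally, if $Y_j(u)\le2$ for all $j<n$, then $Y_n(u)\le1+un(n+1)$. This proves (13) by induction. ∎

**Lemma 3.** *Assume (A1)–(A3) and use the truncated rule. Put*
$$c_n=s(\rho I+T)x_n,\qquad e_n=\max\{0,\|c_n\|-\theta\|Ax_n\|\},$$
$$W_n=\|x_n\|^2+2\rho\langle Tx_n,x_{n-1}\rangle+\rho^2\|x_{n-1}\|^2.$$
*Then $\sqrt{W_1}\le2\rho\|x_0\|$, and*
$$\|x_{n+1}\|\le\rho\|x_n\|+\sqrt{W_{n+1}}\quad(n\ge0),\qquad \sqrt{W_{n+1}}\le\rho\sqrt{W_n}+e_n\quad(n\ge1),\tag{15}$$
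$$e_n\le\rho\|x_n^-\|\min\left\{1,\frac{\|x_n^-\|}{\|x_n^+\|}\right\}.\tag{16}$$

**Proof.** Put $h_n=Tx_n+\rho x_{n-1}$ and $S_n=\langle(I-T^2)x_n,x_n\rangle\ge0$. By (10) and (11),
$$x_{n+1}+\rho Tx_n=m_n-c_n,\qquad s\rho v_n-c_n=-sh_n.$$
Expanding the squares gives
$$W_n=\|h_n\|^2+S_n,\qquad W_{n+1}=\|m_n-c_n\|^2+\rho^2S_n.\tag{17}$$
The first inequality in (15) follows. The bound on $W_1$ follows from $m_0=0$, $s\le\rho$ and $(\rho+\tau)^2+1-\tau^2\le4$.

Let $\Pi$ be the projection onto the ball of radius $\theta\|Ax_n\|$ about the origin. Rule (7) says that $m_n=\Pi(s\rho v_n)$. As $\Pi$ is nonexpansive,
$$\|m_n-c_n\|\le\|\Pi(s\rho v_n)-\Pi c_n\|+\|\Pi c_n-c_n\|\le\rho\|h_n\|+e_n.$$
With (17), this gives the second inequality in (15).

An eigenvalue $\tau$ of $T$ corresponds to the eigenvalue $a=1+s\rho+(\rho+s)\tau$ of $A$. By (6),
$$\theta a-s(\rho+\tau)\ge\frac{s}{1+s}\,a-s(\rho+\tau)=\frac{s(1-\rho)(1-\tau)}{1+s}\ge0.$$
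So $|s(\rho+\tau)|\le\theta a$ for $\tau\ge-\rho$, while $|s(\rho+\tau)|\le s$ for $\tau<-\rho$. Consequently
$$\|c_n\|^2\le\theta^2\|Ax_n\|^2+s^2\|x_n^-\|^2,\qquad \theta\|Ax_n\|\ge s\|x_n^+\|>0.$$
Now (16) follows from $s\le\rho$ and the inequality $\sqrt{u^2+v^2}-u\le\min\{v,v^2/u\}$ for $u>0$, $v\ge0$. ∎

### Proof of Theorem 1

Normalize $\|x_0\|=1$. Fix $N\ge1$ and put
$$M=(N+1)^2,\qquad \Lambda=(M/\delta)^{\log_KM}\ge1,\qquad U=\max_{n\le N}\rho^{-n}\|x_n\|.$$
We claim that
$$e_n\le\rho^{n+1}(U/M+2\Lambda)\qquad(n\le N).\tag{18}$$

If $Y_n(1+\rho)\ge(M/\delta)Y_n(1-\rho)$, then (14) gives $\|x_n^-\|/\|x_n^+\|\le1/M$. In this case (18) follows from (16).

Otherwise consider $\phi(t)=\log Y_n(e^t)$, which is convex because $Y_n$ has nonnegative coefficients. The interval $[\log(1-\rho),\log(1+\rho)]$ has length $\log K$, and $\phi$ increases on it by less than $\log(M/\delta)$. To the left of this interval, the slope of $\phi$ is therefore at most $\log(M/\delta)/\log K$. Using (13), we get
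$$Y_n(1-\rho)\le\Lambda\,Y_n\big((1-\rho)/M\big)\le2\Lambda.$$
Then (14) and (16) give $e_n\le2\rho^{n+1}\Lambda$. This proves (18).

By Lemma 3 and (18),
$$\rho^{-n}\sqrt{W_n}\le2+(n-1)(U/M+2\Lambda)\qquad(1\le n\le N).$$
Summing the first inequality in (15) yields
$$U\le1+2N+\frac{N(N-1)}2\Big(\frac UM+2\Lambda\Big)\le\frac U2+M\Lambda.$$
Thus $U\le2M\Lambda$, which gives (8) at $n=N$.

If $\theta\ge1/2$, then $s=\rho$ and $2c_n=Ax_n-(1-\rho^2)x_n$. If also $\delta^2\ge1/(2\sqrt\kappa)$, Lemma 2 gives
$$2\langle Ax_n,x_n\rangle\ge2(1+\rho)^2\delta^2\|x_n\|^2\ge(1-\rho^2)\|x_n\|^2.$$
Hence $\|2c_n\|\le\|Ax_n\|$ and $e_n=0$. Lemma 3 now gives $\rho^{-n}\|x_n\|\le2n+1$. ∎

### Proof of Theorem 2

Suppose first that $K=\sqrt\kappa$. Here the classical Chebyshev argument [10] applies. Let $C_n$ be the Chebyshev polynomial of degree $n$ for $[\mu,L]$, normalized by $C_n(0)=1$. At $n+1$ points of $[\mu,L]$, including both endpoints, it takes values of alternating sign and modulus $2/(\rho^n+\rho^{-n})\ge\rho^n$.

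Let $H$ be diagonal with these points as entries. Give $x_0$ the coordinate $1/\sqrt2$ at $L$ and $1/\sqrt{2n}$ elsewhere. Every run has $x_n=P(H)x_0$ for some polynomial $P$ with $\deg P\le n$ and $P(0)=1$. If $|P|<\rho^n$ at all $n+1$ points, the nonzero polynomial $C_n-P$ would have $n$ zeros in $(\mu,L)$ and another at $0$. This is impossible, so (9) holds.

From now on let $K>\sqrt\kappa$. Then
$$\theta<\tfrac12,\qquad \nu=\frac1{1-2\theta},\qquad s=\frac\theta{1-\theta},\qquad 1+\theta\nu=(1-\theta)\nu.$$
Take $H=\operatorname{diag}(L,\mu)$, and put $a=\eta L$, $b=\eta\mu$ and $\gamma=1/(1-\theta^2)$.

**Case 1: $a(1-\theta)\ge1+\rho$.** Take $x_0=(1,0)$. The run stays on the first axis, and (3) gives
$$\|x_{n+1}\|\ge(a-1-\theta a)\|x_n\|\ge\rho\|x_n\|.$$

In the remaining cases $a(1-\theta)<1+\rho$, and therefore
$$a+\nu b<\frac2{1-\theta},\qquad b(1+\theta\nu)<1-\rho.\tag{19}$$
Take $x_0=(1,1)/\sqrt2$ and write $x_n=(X_n,Z_n)$. It suffices to prove $Z_{n+1}\ge\rho Z_n$ for all $n$.

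While $Z_n>0$, define $p_n$ and $r_n$ by
$$m_n=(p_n\,aX_n,\ -r_n\,bZ_n),$$
with the convention $p_n=\infty$ if $X_n=0$. Thus $p_0=r_0=0$. Condition (3) implies
$$\min\{|p_n|,|r_n|\}\le\theta.\tag{20}$$
We have $Z_{n+1}=(1-b(1+r_n))Z_n$. By (19), the desired inequality holds whenever $0\le r_n\le\theta\nu$.

Suppose that $0\le r_n\le\theta\nu$, and put
$$\ell_n=\frac1{1+r_n}-b>0,\qquad k_n=a-\frac1{1-p_n},$$
where $k_n$ is used only if $|p_n|\le\theta$. Comparing coordinates in $m_{n+1}=\beta_{n+1}v_{n+1}$ gives
$$\beta_{n+1}=\ell_nr_{n+1},\qquad \beta_{n+1}=k_np_{n+1}.\tag{21}$$
The first identity shows that $r_{n+1}\ge0$. The second holds when $|p_n|\le\theta$ and $X_{n+1}=-(1-p_n)k_nX_n$ is nonzero.

**Case 2: $a+b\ge2\gamma$.** We show by induction that
$$0\le p_n\le\theta,\qquad p_n\le r_n\le\nu p_n.$$
Assume this at $n$. Then
$$k_n-\ell_n\ge a+b-\frac2{1-p_n^2}\ge0.$$
Also, by the harmonic mean inequality, the identity $1+\nu^{-1}=2(1-\theta)$ and (19),
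$$k_n-\nu\ell_n\le a+\nu b-\frac1{1-p_n}-\frac1{\nu^{-1}+p_n}\le a+\nu b-\frac4{1+\nu^{-1}}<0.$$
So $0<\ell_n\le k_n\le\nu\ell_n$, and (21) gives $0\le p_{n+1}\le r_{n+1}\le\nu p_{n+1}$. Then (20) gives $p_{n+1}\le\theta$. This completes the induction and shows that $r_n\le\theta\nu$ for all $n$.

**Case 3: $a+b<2\gamma$.** Put $g=Ax_n$ and $v=v_{n+1}$. Condition (3) gives $\|g+v\|\le\theta\|g\|$, which is equivalent to $\|g+\gamma v\|\le\theta\gamma\|v\|$. Since $\|A-\gamma I\|=\gamma-b$,
$$\|Ax_{n+1}\|=\|g+Av\|\le(\theta\gamma+\gamma-b)\|v\|=\Big(\frac1{1-\theta}-b\Big)\|v\|.$$
While $x_n\ne0$ we have $v\ne0$, so (3) implies
$$\beta_{n+1}\le s-\theta b<1.\tag{22}$$

*Case 3a: $K\ge3\nu$.* The ratios $z_n=Z_{n+1}/Z_n$ satisfy
$$z_0=1-b\in[\rho,1],\qquad z_n=1-b-\beta_n(z_{n-1}^{-1}-1).$$
By (22), they stay in $[\rho,1]$ provided that
$$(1-\rho)(\rho-s)\ge b\big(\rho-\theta(1-\rho)\big).$$
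The last bracket equals $(K-1-2\theta)/(K+1)>0$. Insert (5), together with
$$b<\frac{2\gamma}{\kappa+1},\qquad \gamma=\frac{4\nu^2}{(\nu+1)(3\nu-1)}.$$
It then suffices to show
$$(K-\nu)(3\nu-1)(\kappa+1)\ge2(\kappa+\nu)(\kappa+1-2\nu).$$
This follows from the two identities
$$(K-\nu)(3\nu-1)-2(\kappa-\nu)=(\nu-1)(K-3\nu)\ge0,$$
$$(\kappa-\nu)(\kappa+1)-(\kappa+\nu)(\kappa+1-2\nu)=2\nu(\nu-1)\ge0.$$

*Case 3b: $K<3\nu$.* This is the only place where $\kappa\ge300$ is used. We now have
$$\nu>10,\qquad \theta>0.45,\qquad K>17,\qquad a<\tfrac83,\qquad b<0.01,\qquad a/K<0.16.$$
Assume $0\le r_j\le\theta\nu$ for $j\le n$. Then
$$\nu\ell_n\ge\frac1{1-\theta}-\frac aK.\tag{23}$$

Suppose first that $|p_n|\le\theta$, and that either $p_n\ge0$ or $a\le2$. Then $|k_n|\le\nu\ell_n$, by (23) and the following bounds:

- In both situations, $-k_n\le\frac1{1-\theta}-a$.
- If $p_n\ge0$, then $k_n\le a-1<2\gamma-1=\frac1{1-\theta}-\frac\theta{1+\theta}$, and $\frac\theta{1+\theta}>0.3$.
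- If $a\le2$, then $k_n\le4/3$, while the right side of (23) exceeds $1.6$.

By (20), either $r_{n+1}\le\theta$ or $|p_{n+1}|\le\theta$. In the second event (21) applies. In both events $r_{n+1}\le\theta\nu$.

Two possibilities remain. If $|p_n|>\theta$, then $r_n\le\theta$ by (20). If $-\theta\le p_n<0$ and $a>2$, then $n\ge1$ and $|p_{n-1}|>\theta$, since otherwise $k_{n-1}>0$ and (21) would give $p_n\ge0$. In that event $r_{n-1}\le\theta$.

So one of $r_{n-1},r_n$ is at most $1/2$. By (21) and (22),
$$r_{j+1}\le\Big(\frac1{1+r_j}-0.01\Big)^{-1}\qquad\text{whenever }0\le r_j\le1.6.$$
It follows that $r_n\le1.6$ and $r_{n+1}<3<\theta\nu$. This completes the induction and the proof. ∎

### Proof of Theorem 3

Here $s=\theta/(1-\theta)$ and $s<\rho'$. Put $a=\eta L=(1+\rho')(1+s)$. Every other eigenvalue $a'$ of $A$ satisfies $(1-\rho')(1-s)<a'<a$. Hence
$$|1-a'|<a-1,\qquad |1+s\rho'-a'|<\rho'+s.\tag{24}$$
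By the second inequality, both roots of
$$z^2-(1+s\rho'-a')z+s\rho'\tag{25}$$
have modulus less than $\rho'$.

The component $x_n^+$ stays on the line through $x_0^+$. Write $x_n=X_nx_0^+/\|x_0^+\|+z_n$ with $z_n^+=0$, and put
$$t_n=-X_n/X_{n-1},\qquad \zeta_n=(z_n,z_{n-1})/X_n.$$
Under rule (4),
$$\beta_n=\theta\left(\frac{a^2+\|Az_n/X_n\|^2}{(1+t_n^{-1})^2+\|(z_n-z_{n-1})/X_n\|^2}\right)^{1/2},\qquad t_{n+1}=a-1-\beta_n(1+t_n^{-1}).$$
Thus the map $(t_n,\zeta_n)\mapsto(t_{n+1},\zeta_{n+1})$ is smooth near each point $(t,0)$ with $t>0$. It sends that point to $(a(1-\theta)-1,0)=(\rho',0)$.

At the fixed point $(\rho',0)$ we have $\beta=s\rho'$. The eigenvalues of the Jacobian there are $0$ and the roots of (25) divided by $-\rho'$. So the fixed point is attracting.

After $N$ plain gradient steps, $t_N=a-1$. By the first inequality in (24), $\zeta_N\to0$ as $N\to\infty$. For large $N$, the next state therefore lies in the basin of the fixed point. Then $t_n\to\rho'$ and $\zeta_n\to0$, which gives $\|x_n\|^{1/n}\to\rho'$. ∎

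### Proof of Theorem 4

Choose $N$ so large that the right side of (8), with $n=N$ and $\delta=\delta_0/2$, is at most $(\rho')^N\|x_0\|/2$. Let $\Phi$ and $\Phi_0$ be the maps $x_0\mapsto x_N$ of the truncated rule for $E$ and for its quadratic Taylor polynomial at $w^*$, respectively.

Projection onto a centered ball is $1$-Lipschitz in the point and in the radius. Also $\nabla E(w^*+x)=Hx+O(\|x\|^2)$. Induction over the $N$ steps therefore gives a constant $C_1$ such that, for small $x$,
$$\|\Phi(x)-\Phi_0(x)\|\le C_1\|x\|^2,$$
and all intermediate iterates have norm at most $C_1\|x\|$.

Let $\delta(x)\ge\delta_0/2$. Theorem 1 and Lemma 2 give
$$\tfrac12\delta_0\rho^N\|x\|\le\|\Phi_0(x)\|\le\tfrac12(\rho')^N\|x\|,\qquad \delta(\Phi_0(x))\ge\delta(x).$$
Hence there is a constant $C_2$ such that, for all sufficiently small such $x$,
$$0<\|\Phi(x)\|\le(\rho')^N\|x\|,\qquad \delta(\Phi(x))\ge\delta(x)-C_2\|x\|.\tag{26}$$

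Choose $\varepsilon$ so small that (26) applies for $\|x\|\le\varepsilon$ and $C_2\varepsilon/(1-(\rho')^N)\le\delta_0/2$. Because of the resets, $x_{(j+1)N}=\Phi(x_{jN})$. Induction with (26) gives $\delta(x_{jN})\ge\delta_0/2$ and $\|x_{jN}\|\le(\rho')^{jN}\|x_0\|$ for all $j$. The bound on the intermediate iterates completes the proof. ∎

## 5. Conclusions

We have determined the cost of bounding momentum by the gradient. For batch training of quadratics with a constant learning rate, nonnegative coefficients, $\kappa\ge300$ and a start with a stiff component, the optimal effective condition number is $\max\{(1-2\theta)\kappa,\sqrt\kappa\}$. Among fixed ratios, $\theta=1/2$ is the exact threshold for acceleration, and at that ratio the restriction costs nothing in the convergence factor.

The accelerated runs need not decrease the error monotonically, and the result for pi-sigma networks is local. We make no claim about sample-by-sample updates or decreasing learning rates.
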